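\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\algtext*{EndIf}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}[theo]{Lemma}

\newcommand{\F}{\mathcal{F}}
\newcommand{\HP}{\mathcal{P}}
\newcommand{\HN}{\mathcal{N}}
\newcommand{\HX}{\mathcal{X}}
\newcommand{\HY}{\mathcal{Y}}
\newcommand{\up}{\operatorname{up}}
\newcommand{\fma}{\operatorname{fma}}
\newcommand{\val}{\operatorname{value}}
\newcommand{\ex}{\mathrm{exp}}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\title{A short correctness proof for Mascarenhas' algorithm\\ for the exact sign of sums of products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many geometric predicates ask for the sign of a sum of products of floating
point numbers. Mascarenhas gave an algorithm which finds this sign exactly,
even when the products underflow. We give a short, self-contained proof that
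it is correct. Like him, we assume binary arithmetic with subnormal numbers,
upward rounding, a fused multiply add, an exponent range as wide as in the
usual formats, and a bound on the number of terms. We follow his prose
description, which corrects two slips in his listing, and we supply the
routine that splits the products. With this routine the assumption that the
products do not overflow is unnecessary. The analysis of the main loop rests
on a single inequality.
\end{abstract}

\section{Introduction}
\label{sec_intro}

A geometric program must often decide whether a point is to the left of a
line, to its right or on it, and one wrong decision can spoil a convex hull or
a Delaunay triangulation \cite{Shewchuk}. In algebraic terms, the program needs
the sign of
\[
S=\sum_{i=1}^n\prod_{j=1}^{n_i}a_{ij},
\]
where the $a_{ij}$ belong to the set $\F$ of finite floating point numbers.
Mascarenhas \cite{M} showed how to find this sign exactly, underflow included,
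under conditions \eqref{range} and \eqref{count} below, one more condition on
the format, and the absence of overflow in the products. This article gives a
simpler proof of his result.

His algorithm repeatedly cancels the largest positive summand against the
largest negative one. This idea, and that of making progress by shrinking the
summands, go back to Ratschek and Rokne \cite{RR}; see also \cite{MS}. The
algorithm also uses exact decompositions of differences and products, in the
tradition of Dekker \cite{Dekker}, which \cite{M} justifies by a long analysis
of exponents and of normal and subnormal operands. We claim no novelty for
these decompositions. The one for differences is covered by Jeannerod and
Zimmermann \cite{JZ} (see the account in \cite[Section 2.4]{PLN}). The one for
products was studied by Boldo and Daumas \cite{BD}, and the criterion we use is
stated in \cite[Section 2]{OddDot}. We prove each in a few lines with a
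standard tool, divisibility by powers of two, as used in \cite{PLN,ROO}. No
result from these references is assumed.

Two further simplifications concern the algorithm as a whole. First, we
multiply only significands, and keep the exponents apart. This familiar device
removes the three levels of scaling for products in \cite{M}, together with two
of its hypotheses. Second, the inequality \eqref{key} shows that whenever the
main loop fails to decide the sign, the smaller of its two operands exceeds
$\epsilon$ times the larger, where $\epsilon$ is the machine precision. This
one fact gives both the exactness of the step and its progress.

All operations round upwards. We write $\up(x)$ for the least element of
$\F\cup\{+\infty\}$ which is at least $x$, and
\[
b\ominus a=\up(b-a),\qquad a\otimes b=\up(ab),\qquad \fma(a,b,c)=\up(ab+c).
\]
The function $\up$ is nondecreasing and fixes the elements of $\F$.
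Section \ref{sec_quick} recalls the filter which \cite{M} tries first,
Section \ref{sec_robust} states the robust algorithm and the theorem, and
Section \ref{sec_proofs} has the proofs.

\section{Quick sign}
\label{sec_quick}

The filter is interval arithmetic. For each product it starts from
$(d,u)=(-1,1)$. For each factor $a$ it swaps $d$ and $u$ if $a<0$, and then
replaces them by $d\otimes|a|$ and $u\otimes|a|$. Suppose that no operation
overflows. Since $\up(x)\ge x$, the partial product always lies in $[-d,u]$.
Adding the final $d$'s and the final $u$'s with upward rounding gives $D$ and
$U$ with $-D\le S\le U$. Thus $S>0$ if $D<0$, and $S<0$ if $U<0$. In the
remaining cases one calls the robust algorithm, which does not depend on the
filter.

\section{Robust sign}
\label{sec_robust}

The arithmetic is binary and has subnormal numbers. As in \cite{M},
$1+\epsilon$ is the successor of $1$ in $\F$, $\nu$ is the least positive
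normal number, and $\sigma$ is the greatest power of two in $\F$. The least
positive element of $\F$ is $\eta:=\nu\epsilon$, and we set
$\tau:=2\nu/\epsilon$. We assume that
\begin{equation}
\label{range}
1/\sigma\in\F\qquad\text{and}\qquad\sigma\epsilon^2\ge2,
\end{equation}
as is the case for \texttt{float}, \texttt{double}, \texttt{long double} and
\texttt{quad}. It follows that $\eta\le1/\sigma<\epsilon^2$ and
$\nu<\tau=2\eta/\epsilon^2\le1$. The condition on the sum is
\begin{equation}
\label{count}
\sum_{i\,:\,n_i=1}1+\sum_{i\,:\,n_i>1}2^{n_i-2}<1/\epsilon .
\end{equation}

The first two lemmas write a difference and a product exactly as differences of
floating point numbers. ``Multiple'' always means integer multiple.

\begin{lemma}
\label{lem_sub}
Let $a,b\in\F$ with $0<a<b$, and put $c=b\ominus a$, $d=b\ominus c$ and
$e=a\ominus d$. Then $b-a=c-e$ and $0\le e\le a$.
\end{lemma}

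\begin{lemma}
\label{lem_mul}
Let $a,b\in\F$ be positive, with $ab\le\max\F$ and $ab$ a multiple of $\eta$.
Put $c=a\otimes b$ and $d=\fma(-a,b,c)$. Then $ab=c-d$ and $d\ge0$.
\end{lemma}

Tiny summands are stored with an extra exponent. A \emph{scaled number} $x$
consists of $x.t\in\F$ and an integer $x.\ex\ge0$ such that
\[
x.t>\tau,\qquad\text{and}\qquad x.t\le\sigma\tau\ \text{ if }\ x.\ex>0 .
\]
It represents $\val(x)=\sigma^{-x.\ex}\,x.t$.

\begin{lemma}
\label{lem_scaled}
(i) Let $v\in(0,\max\F]$ be an element of $\F$ times a power of two, and let
$j\ge0$ be the least integer with $\sigma^jv>\tau$. Then $x.t=\sigma^jv$ and
$x.\ex=j$ define a scaled number with value $v$.

(ii) If $x$ and $y$ are scaled numbers and $g:=y.\ex-x.\ex\ge1$, then
$\val(y)<\sigma^{1-g}\val(x)$.
\end{lemma}

The positive summands are kept in a heap $\HP$, and the absolute values of the
negative ones in a heap $\HN$, with the greatest value on top. To \emph{push}
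$v$ is to insert the scaled number in part (i), whose $t$ field is obtained by
exact multiplications by powers of two. By part (ii), values are compared by
looking at the exponents first and at the $t$ fields in a tie.

The heaps are filled by a routine \textsc{split}, whose details \cite{M} leaves
to the reader. Ours works with \emph{terms} $\pm2^ku$, where $k$ is an integer
and $u\in\F\cap[1,2)$. A nonzero element of $\F$ is put in this form by
repeated doubling or halving (in practice, by \texttt{frexp}).

\begin{enumerate}
\item Discard the products with a zero factor. For each of the others, start a
list with its first factor. For each further factor $\pm2^\ell v$, with
$v\in[1,2)$, get $uv=c-d$ from Lemma \ref{lem_mul} for every term $\pm2^ku$ in
the list. Replace that term by the two terms $2^{k+\ell}c$ and $-2^{k+\ell}d$,
both multiplied by the two signs. Omit the second one if $d=0$.
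\item If some term exceeds $\max\F$ in absolute value, lower the exponents $k$
of all terms in all lists by the same amount, so that none does.
\item Push the absolute value of each term onto $\HP$ or $\HN$, according to
its sign.
\end{enumerate}

\begin{algorithm}[ht]
\caption{The sign of $S$}
\label{alg}
\begin{algorithmic}[1]
\State fill $\HP$ and $\HN$ with \textsc{split}
\Loop
  \If{$\HP$ or $\HN$ is empty}
    \State \Return $1$ if $\HP$ is not empty, $-1$ if $\HN$ is not empty, $0$ otherwise \label{l_empty}
  \EndIf
  \State $\HX\gets$ the heap with the greater top (either in a tie); \ $\HY\gets$ the other
  \State $r\gets1$ if $\HX$ is $\HP$, and $r\gets-1$ otherwise
  \State $s\gets\operatorname{size}(\HY)$; \ $x\gets\operatorname{pop}(\HX)$; \ $y\gets\operatorname{pop}(\HY)$
  \State $g\gets y.\ex-x.\ex$ \Comment{$g\ge0$ by Lemma \ref{lem_scaled}}
  \If{$g\ge2$} \Return $r$ \label{l_gap}
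  \EndIf
  \State $t\gets x.t$; \ $z\gets y.t\otimes\sigma^{-g}$
  \If{$t>s\otimes z$} \Return $r$ \Comment{$s\otimes z$ may be $+\infty$} \label{l_test}
  \EndIf
  \If{$t>z$}
    \State write $t-z=c-e$ as in Lemma \ref{lem_sub}
    \State push $\sigma^{-x.\ex}c$ onto $\HX$; \ if $e>0$, push $\sigma^{-x.\ex}e$ onto $\HY$
  \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

The loop in Algorithm \ref{alg} is the one described in the prose of
\cite[Section 3]{M}, with its symmetric branches merged. The listing printed
there as Algorithm 3 departs from that prose in two places, and is not correct
if read literally. Its line 38 has $\ge$ in place of $>$, so it returns $1$ for
$S=2\tau-\tau-\tau$. Its lines 32--36 lack the test in our line \ref{l_test},
so it never stops for $S=1-\epsilon/4$ in double precision. We make no claim
about the \texttt{C++} code which accompanies \cite{M}.

\begin{theo}
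\label{thm}
Consider a binary arithmetic with subnormal numbers and $\fma$, which rounds
upwards and satisfies \eqref{range}. If the $a_{ij}$ belong to $\F$ and the
$n_i$ satisfy \eqref{count}, then Algorithm \ref{alg} terminates and returns
the sign of $S$, whether or not the products would underflow or overflow.

The same holds for any other version of \textsc{split} which puts fewer than
$1/\epsilon$ scaled numbers in each heap and represents $S$ exactly.
\end{theo}

\section{Proofs}
\label{sec_proofs}

Put $M:=2/\epsilon$, which is a power of two. Normal and subnormal numbers have
a common description:
\begin{equation}
\label{defF}
\F=\{\,m\gamma\ :\ m\in\mathbb{Z},\ |m|\le M,\ \gamma\ge\eta
\text{ is a power of two},\ |m\gamma|<2\sigma\,\}.
\end{equation}
For $0<x\le\max\F$, let $\delta(x)$ be the least power of two $\delta\ge\eta$
with $x\le M\delta$. We need two auxiliary lemmas. They depend only on
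\eqref{defF} and are proved last.

\begin{lemma}
\label{lem_grid}
Let $0<x\le\max\F$.
\begin{itemize}
\item[(a)] Every $y\in\F$ with $y\ge x$ is a multiple of $\delta(x)$.
\item[(b)] $\up(x)-x<\delta(x)\le\max(\eta,\epsilon x)$.
\item[(c)] If $x$ is a multiple of a power of two $\gamma$, then so is $\up(x)$.
\end{itemize}
\end{lemma}

\begin{lemma}
\label{lem_shift}
Let $u\in\F$ be positive, and let $k$ be an integer with $2^ku\le\max\F$. If
$k\ge0$ or $2^ku>\nu$, then $2^ku\in\F$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem_sub}.}
Since $b-a\le c\le b$, the numbers $b-c$ and $a-(b-c)$ lie in $[0,a]$. They are
multiples of $\delta(a)$, because $a$, $b$ and $c$ are, by
Lemma \ref{lem_grid}(a) and (c). As $a\le M\delta(a)$, both belong to $\F$.
Hence $d=b-c$ and $e=a-(b-c)$. \eop

\noindent{\bf Proof of Lemma \ref{lem_mul}.}
Let $\gamma=\max(\eta,\delta(a)\delta(b))$. By the hypothesis and
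Lemma \ref{lem_grid}(a), $ab$ is a multiple of $\gamma$. Also
$ab\le M^2\gamma$, so $\delta(ab)\le M\gamma$. By Lemma \ref{lem_grid}(b) and
(c), $c-ab$ is a multiple of $\gamma$ in $[0,M\gamma)$. It is less than $c$, so
it belongs to $\F$, and $d=c-ab$. \eop

\noindent{\bf Proof of Lemma \ref{lem_scaled}.}
(i) If $j>0$ then $\sigma^jv\le\sigma\tau\le\sigma$, by the minimality of $j$.
So $\nu<\sigma^jv\le\max\F$ for every value of $j$, and Lemma \ref{lem_shift}
gives $\sigma^jv\in\F$.

(ii) Here $y.\ex>0$, so
$\val(y)\le\sigma^{1-y.\ex}\,\tau<\sigma^{1-y.\ex}\,x.t=\sigma^{1-g}\val(x)$.
\eop

\noindent{\bf Proof of Theorem \ref{thm}.}
Let $P$ and $N$ be the sums of the values in $\HP$ and $\HN$. We show that each
pass through the loop starts with
\begin{equation}
\label{inv}
\operatorname{sign}(P-N)=\operatorname{sign}(S)
\qquad\text{and}\qquad
\operatorname{size}(\HP),\ \operatorname{size}(\HN)<1/\epsilon .
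\end{equation}

\emph{The first pass.} The doublings and halvings in \textsc{split} are exact
by Lemma \ref{lem_shift}. Lemma \ref{lem_mul} applies to $u,v\in\F\cap[1,2)$,
because $uv<4<\sigma$ and $uv$ is a multiple of $\epsilon^2$, hence of $\eta$.
So each list adds up to its product, and after step 2 the total is $S$ times a
power of two. If $n_i>1$, the $i$th list has at most $2^{n_i-2}$ terms before
its last factor is used, and each of them yields at most one term of each sign.
Thus \eqref{count} gives \eqref{inv}. We use nothing else about \textsc{split}.

\emph{A pass which returns.} The answer in line \ref{l_empty} is correct by
\eqref{inv}. Otherwise, before the pops, $\HX$ adds up to at least $\val(x)$
and $\HY$ to at most $s\val(y)$. So $r$ is correct whenever
$s\val(y)<\val(x)$. In line \ref{l_gap} this follows from
Lemma \ref{lem_scaled}(ii), since $s<1/\epsilon<\sigma$. For line \ref{l_test}
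put $w=\sigma^{-g}\,y.t$, so that
\[
z=\up(w)\qquad\text{and}\qquad w/t=\val(y)/\val(x)\le1 .
\]
Then $t>s\otimes z$ implies $t>sw$, as required.

\emph{A pass which does not return.} We have
$\epsilon t>\epsilon\tau=2\nu>\eta$, so Lemma \ref{lem_grid}(b) gives
\begin{equation}
\label{key}
\up\bigl((1-\epsilon)t\bigr)<t .
\end{equation}
If $z\le\epsilon t$ then $sz\le(1/\epsilon-1)\epsilon t=(1-\epsilon)t$, and by
\eqref{key} line \ref{l_test} would have returned. Therefore $z>\epsilon t$.
This has two consequences.
\begin{itemize}
\item The pass is exact. Indeed $\up(w)=z>2\nu$ forces $w>\nu$, so $z=w$ by
Lemma \ref{lem_shift}. In units of $\sigma^{-x.\ex}$, the pass removes $t$ from
$\HX$ and $z\le t$ from $\HY$ and, unless they are equal, puts back $c$ and $e$
with $c-e=t-z$. So $P-N$ is unchanged, no heap grows, and \eqref{inv} is
preserved.
\item The pass decreases $P+N$. This is clear if $t=z$. If $t>z$, then
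$t-z<(1-\epsilon)t$, so $c=\up(t-z)<t$ by \eqref{key}, while $e\le z$ by
Lemma \ref{lem_sub}.
\end{itemize}

\emph{Termination.} The finitely many initial values are multiples of some
power of two $\gamma$. This remains true after each pass: if $t$ and $z$ are
multiples of $\sigma^{x.\ex}\gamma$, then so are $c=\up(t-z)$ and $e=c-t+z$, by
Lemma \ref{lem_grid}(c). Thus $(P+N)/\gamma$ is a nonnegative integer which
decreases in every pass that does not return. \eop

\noindent{\bf Proof of Lemma \ref{lem_grid}.}
Write $\delta=\delta(x)$. If $y=m\gamma\ge x$ is as in \eqref{defF}, then
$x\le M\gamma$, so $\gamma\ge\delta$. This proves (a), and shows that
$\delta\lceil x/\delta\rceil\le\up(x)$. The left side belongs to $\F$, because
$\lceil x/\delta\rceil\le M$. Hence
\[
\up(x)=\delta\lceil x/\delta\rceil .
\]
Part (b) follows, since $\delta>\eta$ implies $x>M\delta/2=\delta/\epsilon$ by
minimality. In (c), either $\delta$ divides $\gamma$, and then $\up(x)=x$, or
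$\gamma$ divides $\delta$, which divides $\up(x)$. \eop

\noindent{\bf Proof of Lemma \ref{lem_shift}.}
Write $u=m\gamma$ as in \eqref{defF}. It suffices to show that
$2^k\gamma\ge\eta$. This is clear if $k\ge0$. Otherwise
$M2^k\gamma\ge2^ku>\nu=M\eta/2$, so the power of two $2^k\gamma$ exceeds
$\eta/2$. \eop

\noindent{\bf Remark.}
Lemmas 1 and 2 of \cite{M} contain further assertions. Theorem \ref{thm} does
not need them, but they follow quickly. The first lemma adds that
$e<\epsilon c$. Indeed, $e$ is a multiple of $\eta$, and
$e<\max(\eta,\epsilon c)$ by Lemma \ref{lem_grid}(b).

The second concerns $0<a\le b$ with $ab\le\max\F$. It says that the
decomposition in our Lemma \ref{lem_mul} is exact for the pair $(a,b)$ if
$ab>\tau$; failing that, for $(\sigma a,b)$ if $\sigma ab>\tau$; and failing
that, for $(\sigma a,\sigma b)$, provided that $\sigma^2\eta>2$. Now
$ab\le\tau$ implies $a\le1$, and $\sigma ab\le\tau$ implies
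$b\le\tau/(\sigma\eta)\le1$. So the scaled operands belong to $\F$ when they
are used, and their product is at most $\sigma\tau\le\sigma$. A product
$a'b'>\tau=M^2\eta/2$ of positive elements of $\F$ is a multiple of $\eta$,
because $\delta(a')\delta(b')>\eta/2$. Finally, $(\sigma a)(\sigma b)$ is a
multiple of $\sigma^2\eta^2$, hence of $\eta$. Lemma \ref{lem_mul} thus covers
all three cases.

\end{document}
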